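\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Uc}{U_{\rm c}}
\newcommand{\Usp}{U_{\rm sp}}

\title{A critical spectral exponent for pre-training and fine tuning\\ of the Gaussian perceptron with a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohzeki modelled pre-training and fine tuning by a perceptron that learns from $L$ labelled and $U$ unlabelled inputs with a margin $g$, and found a metastable state that obstructs learning. We show that this obstruction depends on the spectrum of the inputs. We take Gaussian inputs with a known covariance whose eigenvalues are $i^{-a}$, a known small margin, an isotropic random teacher, and sufficiently high dimension. For $1<a<3$ we determine the Bayes-optimal error up to constant factors for all $L$ and $U$, and attain it in polynomial time, so there is no hard phase. The learning curve contains a new power law, $(g^2U)^{-(a-1)/(3-a)}$. For $a\ge3$ this law is replaced by a jump at $U\asymp g^{-(a+1)/(a-1)}$. For $a>3$ our algorithm reaches the lower error once $U\gtrsim g^{-2}L^{-(a-3)/(a+1)}$. Between these two lines, up to logarithmic factors, no learner that sees the labelled data and makes polynomially many statistical queries to the unlabelled data improves on supervised learning.
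\end{abstract}

\section{Introduction}

Pre-training extracts structure from plentiful unlabelled data, so that fine tuning needs only a few labels. Ohzeki \cite{Ohzeki} proposed a solvable model of this procedure. A teacher perceptron assigns the labels, and no input falls within a margin $g$ of its decision boundary. The empty slab is the only structure present in the unlabelled data. A replica calculation for isotropic inputs gives two branches of the generalization error. The lower branch shows that unlabelled data can be very valuable, but message passing is caught on the upper, metastable branch. That study attributes the metastable state to the combination of unsupervised and supervised learning, following a similar finding by Tanaka \cite{Tanaka}, and calls for ways to escape from it.

Here we ask how far this picture improves when the inputs are correlated. We keep the teacher and the margin, and give the inputs a known covariance with eigenvalues $i^{-a}$ in sufficiently high dimension. The answer changes at $a=3$.

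For $a<3$ the obstruction disappears. A simple iteration is Bayes-optimal, up to a constant factor, for all numbers of labelled and unlabelled data. Beyond a threshold $\Uc$, pre-training followed by a single label is as good, up to a constant factor, as labelling all of the pre-training data. Below $\Uc$ the error follows a power law whose exponent $(a-1)/(3-a)$ is larger than the supervised one and diverges at $a=3$. For $a>3$ the learning curve jumps at $\Uc$, and a hard phase opens, even when there is only one label. We locate its boundary, the counterpart of Ohzeki's spinodal line, up to logarithmic factors. The hardness statement concerns learners that reach the unlabelled data through statistical queries. The other lower bounds hold for every estimator.

Several earlier results are close to ours. Barbier et al.\ \cite{Barbier} proved the replica formula for generalized linear models with isotropic inputs and $O(N)$ data. Cao and Vempala \cite{CV} find a deleted slab without labels in affine images of products of a symmetric log-concave law, with time and sample size polynomial in $N$ and $1/g$. For the Gaussian spectra considered here, our sample sizes are independent of $N$ and come with matching lower bounds. For semi-supervised Gaussian mixtures, the Bayes risk \cite{LM}, the minimax rates \cite{Tifrea}, and computational gaps due to sparsity \cite{AN} are known. Supervised classification with power-law spectra has been studied by the replica method \cite{Cui}, and anisotropy is known to accelerate gradient-based learning \cite{MWSE,RMG}. In coding and compressed sensing, a hard phase can be removed by a designed inhomogeneity \cite{JB,Krzakala}. To our knowledge, the learning curve, the critical exponent, and the spinodal line below are new.

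The proofs draw on localization near the current boundary \cite{BBZ}, the covering argument of Yang and Barron \cite{YB}, second-moment bounds of the kind used for all-or-nothing transitions \cite{RXZ}, and near-orthogonality bounds for statistical queries \cite{FGRVX,DKS}.

Section 2 defines the model, states the optimal learning curve, and proves its lower bound. Section 3 gives the algorithm, completes the proof of the learning curve, and establishes the hard phase. Section 4 contains our conclusions.

\section{Analysis of the learning curve for a power-law spectrum}

\subsection{Problem setting}

Fix $a>1$ and $0<g\le1/40$. Let $\Sigma={\rm diag}(\lambda_1,\dots,\lambda_N)$ with $\lambda_i=i^{-a}$. The teacher $w_0$ is uniform on a sphere. Only its direction matters, so we may take $w_0\sim\mathcal N(0,I)$. An input is drawn from $\mathcal N(0,\Sigma)$ conditioned on
\[
|w_0\cdot x|>g\,(w_0^{\rm T}\Sigma w_0)^{1/2},
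\]
and its label is $y=\sgn(w_0\cdot x)$. For $\Sigma=I$ this is the model of Ref.~\cite{Ohzeki}. The learner knows $\Sigma$ and $g$, and receives $L\ge1$ labelled and $U\ge1$ unlabelled data, which are independent given $w_0$.

We use the whitened variables
\[
\xi=\Sigma^{-1/2}x,\qquad b=\Sigma^{1/2}w_0,\qquad \theta=b/|b|,
\]
and write $\Pi=\mathcal N(0,\Sigma)$ for the prior of $b$. With respect to the standard Gaussian measure $\gamma$, a labelled and an unlabelled datum have the densities
\begin{equation}
Z^{-1}\Theta(y\,\theta\cdot\xi-g)\qquad\text{and}\qquad Z^{-1}\Theta(|\theta\cdot\xi|-g).\label{model}
\end{equation}
Here $\Theta$ is the step function and $Z=\gamma(|\xi_1|>g)\ge0.98$.

An estimator returns a unit vector $\hat\theta$. As in Ref.~\cite{Ohzeki}, its generalization error is
\[
\epsilon=\frac1\pi\cos^{-1}(\hat\theta\cdot\theta),\qquad \frac{|\hat\theta-\theta|}{\pi}\le\epsilon\le\frac{|\hat\theta-\theta|}{2}.
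\]
This is the probability of a mistake on a Gaussian test input. On a test input that obeys the margin, the probability lies between $\epsilon-g$ and $\epsilon/Z$.

Define
\[
s=\frac{a-1}{2},\qquad \nu=\frac{s}{1+s}=\frac{a-1}{a+1},\qquad \Uc=g^{-1/\nu}.
\]
We fix a failure probability $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $\delta$ unless otherwise stated. Throughout we assume
\begin{equation}
N\ge C\,(L+U+\Uc)^{2/(a+1)},\label{largeN}
\end{equation}
which is needed only for the lower bounds. Probabilities refer to both the teacher and the data. We write $\epsilon_{\rm opt}\asymp E$ when some estimator has $\epsilon\le CE$ with probability at least $1-\delta$, and every estimator has $\epsilon\ge cE$ with probability at least $1-\delta$.

\begin{theorem}[Optimal learning curve]\label{T1}
In the above setting, the following hold.

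(i) If $1<a<3$, then
\begin{equation}
\epsilon_{\rm opt}\asymp\min\Big\{L^{-\nu},\ \max\big[(g^2U)^{-\frac{a-1}{3-a}},\,U^{-\nu}\big]\Big\}.\label{curve}
\end{equation}

(ii) If $a\ge3$, then $\epsilon_{\rm opt}\asymp L^{-\nu}$ for $U\le c\,\Uc$, and $\epsilon_{\rm opt}\asymp(L+U)^{-\nu}$ for $U\ge C\Uc$.
\end{theorem}

The two terms in the maximum cross at $U=\Uc$, where both equal $g$. Take $L=1$. For $a<3$, the error falls from order $1$ to order $g$ along a power law over the range $g^{-2}\le U\le\Uc$. For $a\ge3$, the same fall takes place while $U$ changes by a constant factor.

The following heuristic, which the proofs do not use, explains the exponent. At error $\sigma$, about $\sigma^{-1/s}$ coordinates of $\theta$ matter. A labelled datum carries information of order $\sigma$ about them. An unlabelled datum sees the slab blurred to width $\sigma$, and carries $\min(\sigma,g^2/\sigma)$. The balance
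\[
L\sigma+U\min(\sigma,g^2/\sigma)=\sigma^{-1/s}
\]
plays the role of the saddle-point equation. It can have several solutions only if $s>1$, that is, $a>3$.

In the proofs, $P_k$ is the projection onto the first $k$ coordinates, with $P_0=0$. We use the distance $d(\theta,\theta')=\min_\pm|\theta\pm\theta'|$. For unit vectors with overlap $q$,
\begin{equation}
1-q^2\ge1-|q|=d^2/2.\label{dq}
\end{equation}
Since $\delta$ is arbitrary, it suffices to bound each failure probability by an absolute multiple of $\sqrt\delta$.

\subsection{Bayesian inference and the version space}

We first collect three properties of the prior.

\begin{lemma}\label{prior}
There are constants $B\ge1$ and $c_0>0$ such that the set
\[
G=\big\{b:\ |b_1|\ge1/B,\ \ |b|\le B,\ \ |\theta-P_k\theta|\le Bk^{-s}\text{ for all }k\ge1\big\}
\]
and the radii $r_j=c_0j^{-s}$ have the following properties.

(a) $\Pi(G)\ge1-\delta$.

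(b) For $0<\sigma\le1$ there is a set $\mathcal M_\sigma$ of at most $\exp(C\sigma^{-1/s})$ unit vectors that contains a point within distance $\sigma$ of $\theta$ for every $b\in G$.

(c) For every unit vector $v$ and all integers $k\ge0$ and $j\ge\max(k,1)$ with $2j+1\le N$,
\[
\Pi\big(b\in G,\ d(\theta,v)\le r_j\ \big|\ P_kb\big)\le e^{-j}.
\]
\end{lemma}

\begin{proof}
(a) The variable $k^{2s}|b-P_kb|^2$ has bounded mean and variance $O(1/k)$. Apply Chebyshev's inequality and sum over the powers of two. By monotonicity in $k$, with probability $1-\delta/2$ we have $|b-P_kb|\le Ck^{-s}$ for all $k\ge1$. Also $c\le|b_1|\le|b|\le C$ with probability $1-\delta/2$. Divide by $|b|$.

(b) Let $m$ be the least integer with $B2^{-ms}\le\sigma/4$, so that $2^m\le C\sigma^{-1/s}$. Discard the coordinates beyond $2^m$. For $0\le i\le m$, the block of $\theta$ with indices in $(2^{i-1},2^i]$ has norm at most $C\sigma2^{(m-i)s}$. By the volume bound, its possible values are covered to accuracy $\sigma2^{i-m}/8$ by $(C2^{(1+s)(m-i)})^{2^i}$ points. The product of these covers has log-cardinality at most $C\sum_i2^i(1+m-i)\le C2^m$. The total error is at most $\sigma/2$, and normalization at most doubles it.

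(c) On the event in question, $b$ is within $Br_j$ of the line through $v$. In the span of the coordinates $j+1,\dots,2j+1$, choose a $j$-dimensional subspace orthogonal to $v$. The projection of $b$ onto it then has norm at most $Br_j$. This projection is a centred Gaussian vector, independent of $P_kb$, with covariance at least $(3j)^{-a}I$. With $c_0=e^{-3/2}3^{-a/2}/B$, the probability is at most $\Pr(\chi_j^2\le e^{-3}j)$. This is at most $e^{-j}$ by the Chernoff bound $\Pr(\chi_j^2\le xj)\le(ex)^{j/2}$.
\end{proof}

The normalization $Z$ in Eq.~(\ref{model}) does not depend on the teacher. Hence the posterior given the labelled data is $\Pi$ conditioned on the version space
\begin{equation}
V=\{b:\ y_\mu\,b\cdot\xi_\mu>g|b|\ \text{ for }\mu=1,\dots,L\}.\label{V}
\end{equation}
This set is convex. We next show that it is not too small. We shall repeatedly use the following elementary fact: if $X$ has density $h$ with respect to a probability measure, then
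\begin{equation}
\Pr(h(X)<\delta)\le\delta.\label{fact}
\end{equation}

\begin{lemma}\label{version}
Let $k_L=L^{1/(1+s)}$. There is a constant $C_1$ such that, for each $k\ge0$,
\[
\Pi(V\mid P_kb)\ge e^{-C_1k_L}
\]
with probability at least $1-4\delta$.
\end{lemma}

\begin{proof}
Put $\sigma=L^{-\nu}$, so that $L\sigma=\sigma^{-1/s}=k_L$. For a unit vector $v$, let $Q_v$ be the law of a labelled datum with density
\[
Z_\sigma^{-1}\exp\{-(g-y\,v\cdot\xi)_+/\sigma\}.
\]
Its normalization satisfies $Z_\sigma\le Z+\sigma$. Let $Q$ be the average of $Q_v^{\otimes L}$ over $v\in\mathcal M_\sigma$. The marginal density of the labelled data is $Z^{-L}\Pi(V)$. Apply Eq.~(\ref{fact}) with reference measure $Q$. With probability $1-\delta$, every $v\in\mathcal M_\sigma$ satisfies
\begin{equation}
\Pi(V)\ge\frac{\delta}{|\mathcal M_\sigma|}\Big(\frac{Z}{Z+\sigma}\Big)^L\exp\Big\{-\frac1\sigma\sum_{\mu\le L}(g-y_\mu v\cdot\xi_\mu)_+\Big\}.\label{PiV}
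\end{equation}

For $b\in G$, choose $v$ with $|v-\theta|\le\sigma$, and put $q=v\cdot\theta\ge1/2$. Then $y\,v\cdot\xi=qz+\sqrt{1-q^2}\,\zeta$. Here $z=y\,\theta\cdot\xi>g$ has density at most $1$, and $\zeta$ is an independent standard Gaussian variable. Thus
\[
g-y\,v\cdot\xi\le\sigma(1+|\zeta|)-(z-g)/2,
\]
and integration over $z$ gives $\E(g-y\,v\cdot\xi)_+\le\sigma^2\E(1+|\zeta|)^2\le4\sigma^2$. By Markov's inequality, the last factor of Eq.~(\ref{PiV}) is at least $e^{-4L\sigma/\delta}$ with probability $1-\delta$. Hence $\Pi(V)\ge e^{-Ck_L}$ with probability $1-3\delta$.

Finally, given the labelled data, $P_kb$ has density $\Pi(V\mid P_kb)/\Pi(V)$ with respect to its prior law. Apply Eq.~(\ref{fact}) once more.
\end{proof}

\subsection{Two-replica bound}

The usual lower bounds of nonparametric statistics reveal all but one block of coordinates. That would lose the factor $g^2/\sigma$ here, because it is the unknown finer coordinates that blur the slab. We instead control the distance between two posterior samples at all scales together.

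\begin{lemma}\label{replica}
Let $U\ge0$. Suppose that the integer $k\ge Ck_L$ satisfies
\begin{equation}
\frac{Ug^2}{\max(j^{-s},g)}\le c\,j\qquad\text{for all }j\ge k,\label{cond}
\end{equation}
and that $2J+1\le N$, where $J=\max(k,\lceil g^{-1/s}\rceil)$. Then every estimator has
\[
\Pr\big(d(\hat\theta,\theta)\le r_k/2\big)\le\sqrt{7\delta}.
\]
\end{lemma}

\begin{proof}
Draw $b'$ from the posterior given all the data, and let $\theta'=b'/|b'|$. Given the data, $\theta$ and $\theta'$ are independent and identically distributed. Jensen's inequality and the triangle inequality give
\[
\Pr\big(d(\hat\theta,\theta)\le r_k/2\big)^2\le\Pr\big(d(\theta,\theta')\le r_k\big).
\]
Let $R(\theta')=\prod_{\mu>L}Z^{-1}\Theta(|\theta'\cdot\xi_\mu|-g)$. The posterior is
\[
\frac{\mathbf 1_V(b')\,R(\theta')\,\Pi(db')}{\Pi(V)\,\bar R},
\]
where $\bar R$ is the density of the unlabelled data, given the labelled data, with respect to $\gamma^{\otimes U}$. By Lemma~\ref{prior}(a), Lemma~\ref{version}, and Eq.~(\ref{fact}), we have $b'\in G$, $\Pi(V)\ge e^{-C_1k_L}$, and $\bar R\ge\delta$, except with probability $6\delta$. Therefore
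\begin{equation}
\Pr\big(d(\theta,\theta')\le r_k\big)\le6\delta+\frac{e^{C_1k_L}}{\delta}\sup_\theta\int_{G\cap\{d(\theta,\theta')\le r_k\}}K(\theta,\theta')^U\,\Pi(db'),\label{second}
\end{equation}
where $K(\theta,\theta')^U$ is the mean of $R(\theta')$ for a fixed $\theta'$ when the teacher is $\theta$.

Let $S$ and $S'$ be the two slabs, each of Gaussian measure $1-Z\le g$. Bounding the bivariate Gaussian density by its maximum and using Eq.~(\ref{dq}), we obtain
\[
\gamma(S\cap S')\le\frac{(2g)^2}{2\pi\sqrt{1-q^2}}\le\frac{g^2}{d}.
\]
Consequently,
\[
K=\frac{2Z-1+\gamma(S\cap S')}{Z^2}\le1+\frac{2g^2}{\max(d,g)}.
\]

Split the integral into the shells $r_{j+1}<d\le r_j$ for $k\le j<J$, and the ball $d\le r_J$, to which we give the index $j=J$. Piece $j$ has prior mass at most $e^{-j}$ by Lemma~\ref{prior}(c). On this piece,
\[
K^U\le\exp\Big\{\frac{CUg^2}{\max(j^{-s},g)}\Big\}\le e^{j/2}
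\]
by Eq.~(\ref{cond}); for the ball we used $J^{-s}\le g$. The integral is thus at most $3e^{-k/2}$. For $k\ge Ck_L$, the last term of Eq.~(\ref{second}) is at most $\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{T1}]
Revealing all the labels can only help. Lemma~\ref{replica} with $L+U$ labelled data and no unlabelled data gives $\epsilon\ge c(L+U)^{-\nu}$. This proves both lower bounds when $U\ge\Uc$.

If $s<1$ and $U<\Uc$, then Eq.~(\ref{cond}) holds with $k=\lceil C\max\{k_L,(g^2U)^{1/(1-s)}\}\rceil$. The conclusion $\epsilon\ge ck^{-s}$ is the lower bound in Eq.~(\ref{curve}), since $s/(1-s)=(a-1)/(3-a)$.

If $s\ge1$, then $j\max(j^{-s},g)\ge g^{1-1/s}$ for every $j\ge1$. Hence Eq.~(\ref{cond}) holds whenever $U\le cg^{-1-1/s}=c\,\Uc$. Taking $k=\lceil Ck_L\rceil$ gives $\epsilon\ge cL^{-\nu}$.

In each case, Eq.~(\ref{largeN}) ensures that $2J+1\le N$.
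\end{proof}

\section{Spinodal line and iterative algorithm}

We now ask which part of the optimal curve can be reached efficiently. For $a\ge3$, define
\[
\Usp(L)=g^{-2}L^{-\frac{a-3}{a+1}}=g^{-2}k_L^{1-s}.
\]

\begin{theorem}[Efficient learning]\label{T2}
In the setting of Section 2.1, an algorithm using at most $C(L+U)^{1+2/(a+1)}$ arithmetic operations achieves the following with probability at least $1-\delta$.

(i) If $1<a<3$, its error is at most $C$ times the right-hand side of Eq.~(\ref{curve}), for all $L$ and $U$.

(ii) If $a\ge3$, its error is at most $CL^{-\nu}$. It is at most $C(L+U)^{-\nu}$ if $a>3$ and $U\ge C\Usp(L)$, or if $a=3$ and $U\ge C\Uc\log^2(1/g)$.
\end{theorem}

For the converse we use the statistical query oracle ${\rm VSTAT}(U)$ \cite{Kearns,FGRVX}, which models averages over $U$ data. A query is a function $f:\mathbb R^N\to[0,1]$. If its mean under the unlabelled distribution is $F$, the oracle may return any number within
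\begin{equation}
\max\big\{1/U,\ \sqrt{F(1-F)/U}\big\}\label{tol}
\end{equation}
of $F$. Our learner sees the $L$ labelled data themselves, may choose its queries adaptively, and has unlimited computing power. The answers may depend on the teacher and the labelled data, subject to Eq.~(\ref{tol}).

\begin{theorem}[Hard phase for statistical queries]\label{T3}
In the setting of Section 2.1, let $a>3$ and $A>0$, and put $\Lambda=\log(1/g)$. Suppose that $g$ is sufficiently small in terms of $a$, $A$, and $\delta$, and that
\[
L\le\Uc/\Lambda^{a+1},\qquad U\le\Usp(L)/\Lambda^{a+1}.
\]
For every learner making at most $g^{-A}$ queries, there is a valid ${\rm VSTAT}(U)$ oracle for which
\[
\epsilon\ge c\min\{L^{-\nu},\Lambda^{-s}\}
\]
with probability at least $1-\delta$. Here $c$ may also depend on $A$.
\end{theorem}

For $a>3$, the lines $U=\Uc$ and $U=\Usp(L)$ meet at $L=U=\Uc$. Up to logarithmic factors, they enclose a region where the optimal error is of order $U^{-\nu}$ but query learners remain at $L^{-\nu}$. As in Ref.~\cite{Ohzeki}, more labels move the spinodal line towards fewer unlabelled data. For $a\to\infty$ it approaches $LU=g^{-2}$.

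\subsection{Coarse-to-fine iteration}

One step of the algorithm halves the error and admits more coordinates. Suppose that $v$ is a unit vector with $|v-\theta|\le\sigma\le1/10$. Put $k=\lceil(20B/\sigma)^{1/s}\rceil$, with $P_k=I$ if $k\ge N$, and define
\[
\psi(t)=\begin{cases}
\mathbf 1\{||t|-g|\le4\sigma\}&\text{for labelled data},\\
\sgn(t)\,\mathbf 1\{||t|-g|\le4\sigma\}&\text{for unlabelled data with }4\sigma<g,\\
g^{-1}\sgn(t)\,\big(\min\{|t|,14\sigma-|t|\}\big)_+&\text{for unlabelled data with }4\sigma\ge g.
\end{cases}
\]
From $m$ fresh data of one kind, compute
\begin{equation}
\tilde v=P_k\Big[v+\frac{Z}{2\varphi(g)\,m}\sum_{\mu=1}^m\tilde y_\mu\,\psi(v\cdot\xi_\mu)\big(\xi_\mu-(v\cdot\xi_\mu)v\big)\Big],\qquad v^+=\frac{\tilde v}{|\tilde v|}.\label{update}
\end{equation}
Here $\varphi$ is the standard Gaussian density, $\tilde y_\mu=y_\mu$ for labelled data, and $\tilde y_\mu=1$ for unlabelled data.

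\begin{lemma}\label{step}
For $b\in G$, we have $|v^+-\theta|\le\sigma/2$ except with probability $Cn(\sigma)/m$, where
\[
n(\sigma)=\begin{cases}\sigma^{-1-1/s}&\text{for labelled data},\\ \max\{\sigma^{-1-1/s},\ g^{-2}\sigma^{1-1/s}\}&\text{for unlabelled data}.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $q=v\cdot\theta$, $t=v\cdot\xi$, and $z=\theta\cdot\xi$. The mean of a summand is $Z^{-1}\E_\gamma[\psi(t)\ell(z)(\xi-tv)]$. For labelled data, $\ell(z)=\sgn(z)\Theta(|z|-g)$ jumps by $+1$ at both $\pm g$, and $\psi$ is even. For unlabelled data, $\ell(z)=\Theta(|z|-g)$ jumps by $\pm1$ at $\pm g$, and $\psi$ is odd. In both cases, Gaussian integration by parts in the directions orthogonal to $v$ gives
\[
\E_\gamma[\psi(t)\ell(z)(\xi-tv)]=2\varphi(g)\,\kappa\,(\theta-qv),\qquad \kappa=\E\,\psi\big(gq+\sqrt{1-q^2}\,\zeta\big),
\]
where $\zeta$ is a standard Gaussian variable.

We claim that $0.98\le\kappa\le1$. Note that $1-q\le\sigma^2/2$, $\sqrt{1-q^2}\le\sigma$, and $\Pr(|\zeta|\ge3)<0.003$. For the first two choices of $\psi$, we have $|\psi|\le1$, and the integrand equals $1$ when $|\zeta|<3$. For the third choice, oddness gives
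\[
\kappa=\int_0^{gq}\E\,\psi'\big(u+\sqrt{1-q^2}\,\zeta\big)\,du .
\]
Here $|\psi'|\le1/g$, and the integrand equals $1/g$ when $|\zeta|<3$, because its argument then lies in $(-7\sigma,7\sigma)$. Thus $0.994q\le\kappa\le q$, which proves the claim.

It follows that
\[
\E\tilde v-\theta=P_k\big[(1-\kappa)(v-\theta)+\kappa(1-q)v\big]-(\theta-P_k\theta)
\]
has norm at most $0.02\sigma+\sigma^2/2+\sigma/20\le0.12\sigma$.

Under $\gamma$, the vector $\xi-tv$ is independent of $t$, and the density of the inputs is at most $1/Z$. Hence $\E|\tilde v-\E\tilde v|^2\le Ck\,\E_\gamma\psi^2/m$. We have $\E_\gamma\psi^2\le C\sigma$ for the first two choices and $\E_\gamma\psi^2\le C\sigma^3/g^2$ for the third. By Chebyshev's inequality, $|\tilde v-\E\tilde v|\le\sigma/10$ except with probability $Cn(\sigma)/m$. On this event, $|v^+-\theta|\le2|\tilde v-\theta|\le\sigma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
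Fix $b\in G$. To run the update through the levels $\sigma_j=2^{-j}\sigma_0$, put $W=\sum_j\sqrt{n(\sigma_j)}$ and use $\lceil CW\sqrt{n(\sigma_j)}\rceil$ fresh data at level $j$. The failure probabilities sum to at most $\delta$, and the total number of data is at most $CW^2$. Summing the geometric series, we find that a descent from $\sigma_0$ to $\sigma$ needs at most $C\sigma^{-1/\nu}$ labelled data. With unlabelled data, it needs at most
\begin{equation}
C\sigma^{-1/\nu}+Cg^{-2}\times\begin{cases}\sigma^{1-1/s}&(s<1),\\ \log^2(1/g)&(s=1),\\ \sigma_0^{1-1/s}&(s>1).\end{cases}\label{cost}
\end{equation}
Thus the second term is set by the last step when $a<3$, and by the first step when $a>3$.

There are two ways to start at $\sigma_0=1/10$. Both use only the first $k_0$ coordinates, where $k_0$ is a constant with $Bk_0^{-s}\le1/100$. They rest on the identities
\[
\E[y\xi]=\frac{2\varphi(g)}{Z}\,\theta,\qquad \E[\xi\xi^{\rm T}]=I+\frac{2g\varphi(g)}{Z}\,\theta\theta^{\rm T}.
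\]
The supervised start normalizes the mean of $yP_{k_0}\xi$ over $C$ labelled data. The unsupervised start estimates the leading $k_0\times k_0$ block of the second moment from $Cg^{-2}$ unlabelled data. By Chebyshev's inequality, the Frobenius error is at most $g/1000$ with probability $1-\delta$. The eigenvalue gap exceeds $g/2$, so the top eigenvector is within $1/10$ of one of $\pm\theta$.

After the unsupervised start, the unlabelled updates approach that one of $\pm\theta$, since both generate the same unlabelled law. At final accuracy $\sigma$, one label gives the correct sign except with probability $\sigma$. We may assume $\sigma\le\delta$, since otherwise the asserted bound is trivial after enlarging $C$.

The supervised start with labelled updates gives error $CL^{-\nu}$ for every $a$; this bound is trivial if $L$ is too small for the start. For $s<1$, Eq.~(\ref{cost}) shows that the unsupervised start with unlabelled updates gives error $C\max[(g^2U)^{-s/(1-s)},U^{-\nu}]$. Running the procedure with the better guarantee proves (i). The case $s=1$ of (ii) follows in the same way.

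Finally, let $s>1$ and $U\ge C\Usp(L)$. If $L$ exceeds a suitable constant, use the labels to reach $\sigma_0=CL^{-\nu}\le1/10$. Otherwise, use the unsupervised start, which is affordable because $\Usp(L)\ge cg^{-2}$. In both cases $g^{-2}\sigma_0^{1-1/s}\le C\Usp(L)$. By Eq.~(\ref{cost}), the unlabelled updates then reach $\min(\sigma_0,CU^{-\nu})\le C(L+U)^{-\nu}$.

Each datum is used once, and at most $C(L+U)^{\nu/s}=C(L+U)^{2/(a+1)}$ of its coordinates are read. This gives the operation count.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{T1}]
Only the case $a\ge3$ and $U\ge C\Uc$ remains. Fix $b\in G$. Using half of the unlabelled data, search exhaustively for the $v\in\mathcal M_{g/20}$ with the fewest data in the slab $|v\cdot\xi|\le g/2$. Write $\theta\cdot\xi=q\,v\cdot\xi+\sqrt{1-q^2}\,\zeta$.

If $|v-\theta|\le g/20$, a datum in this slab must have $|\zeta|>10$, so the slab has probability at most $g/100$. If $d(v,\theta)\ge4g$, then Eq.~(\ref{dq}) gives $\gamma(|\theta\cdot\xi|\le g\mid v\cdot\xi)\le0.3$, so the slab has probability at least $g/4$. By the Chernoff bound, each such empirical frequency is on the correct side of $g/10$ except with probability $e^{-cgU}$.

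There are at most $\exp(Cg^{-1/s})$ candidates, and $g\Uc=g^{-1/s}$. For $U\ge C\Uc$, the minimizer therefore has $d(v,\theta)\le4g\le1/10$ with probability $1-\delta$. For $\sigma\le4g$ we have $n(\sigma)\le16\sigma^{-1/\nu}$. The remaining unlabelled data and one label thus give error $CU^{-\nu}$. Use this procedure or the supervised one, whichever has the better guarantee.
\end{proof}

\subsection{Statistical queries below the spinodal line}

The labelled data already correlate the queries with the teacher, so we let the oracle answer with a posterior prediction. We split the slab into low and high frequencies. The low-frequency contribution concentrates because the version space is convex. The high-frequency contribution is appreciable only on a few small balls.

We use the following standard result \cite{Caffarelli,Ledoux}. If a Gaussian vector with covariance at most $\lambda I$ is conditioned on a convex set of positive probability, then every $M$-Lipschitz function $T$ of it satisfies
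\begin{equation}
\Pr(|T-\E T|>u)\le2\exp\{-u^2/(2\lambda M^2)\}.\label{conc}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T3}]
Constants may now depend on $A$. With $C_2$ a large constant, set
\[
k=\lceil C_2(k_L+\Lambda)\rceil,\qquad r=r_k,\qquad \Omega=\sqrt{8\Lambda}/r,\qquad \eta=1/(20\sqrt U).
\]
Note that $k\le Ck_L\Lambda$, $a+1=2s+2$, $s>1$, and $\nu>1/2$. The assumptions on $L$ and $U$ therefore give, for small $g$,
\begin{align}
g\Omega&\le CgL^\nu\Lambda^{s+1/2}\le C\Lambda^{-1/2}\le1/2,\label{par1}\\
Ug^2\lambda_k\Omega^3&\le CUg^2k^{s-1}\Lambda^{3/2}\le C\frac{U}{\Usp(L)}\Lambda^{s+1/2}\le C\Lambda^{-5/2}.\label{par2}
\end{align}
In particular $g\le r/2$, so $2k+1\le N$ by Eq.~(\ref{largeN}). Also $U\le g^{-2}$.

\emph{The posterior.}
Let $\mathcal H$ consist of the labelled data, the vector $P_kb$, and the learner's random bits. By Lemmas~\ref{prior}(a) and~\ref{version}, with probability $1-5\delta$ we have $|b_1|\ge1/B$ and $\Pi(V\mid P_kb)\ge e^{-C_1k_L}$. Fix such an $\mathcal H$. Given $\mathcal H$, the vector $b-P_kb$ is a Gaussian vector of covariance at most $\lambda_kI$, conditioned on a section of the convex set (\ref{V}). For large $C_2$, Lemma~\ref{prior}(c) gives
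\begin{equation}
\Pr\big(b\in G,\ d(\theta,v)\le r\mid\mathcal H\big)\le e^{C_1k_L-k}\le g^{A+3}\label{ball}
\end{equation}
for every unit vector $v$.

\emph{Splitting a query.}
Fix a query $f$ and put $p=\E_\gamma f$, so that $\E_\gamma f^2\le p$. Replacing $f$ by $1-f$ if necessary, we assume $p\le1/2$. If $p<1/(2U)$, then $F\le p/Z\le1/U$, so the answer $0$ is valid for every teacher. Suppose now that $p\ge1/(2U)$.

The indicator of $[-g,g]$ has Fourier transform $2\sin(g\omega)/\omega$, which is bounded by $2g$. Write the indicator as $\chi_{\rm lo}+\chi_{\rm hi}$ by restricting its transform to $|\omega|\le\Omega$ and to $|\omega|>\Omega$. Then
\[
F(\theta)=\frac{p-T_{\rm lo}(\theta)-T_{\rm hi}(\theta)}{Z},\qquad T_\bullet(\theta)=\E_\gamma[f(\xi)\,\chi_\bullet(\theta\cdot\xi)].
\]
Fourier inversion, Parseval's identity, and Eq.~(\ref{par1}) give
\begin{equation}
\sup|\chi_{\rm lo}|\le\frac{2g\Omega}{\pi}\le\frac13,\qquad \int(\chi_{\rm lo}')^2\,dz\le g^2\Omega^3,\qquad \int\chi_{\rm hi}^2\,dz\le2g\le1.\label{fourier}
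\end{equation}

\emph{Low frequencies.}
Along a unit-speed curve on the sphere, $\dot\theta\cdot\xi$ is a standard Gaussian variable independent of $\theta\cdot\xi$. By the Cauchy--Schwarz inequality and Eq.~(\ref{fourier}), the derivative of $T_{\rm lo}$ along the curve is at most $\sqrt p\,g\Omega^{3/2}$ in absolute value. The derivative of $b\mapsto\theta$ has norm at most $1/|b_1|\le B$. Hence $T_{\rm lo}$ is a $B\sqrt p\,g\Omega^{3/2}$-Lipschitz function of $b-P_kb$. Put $\bar T=\E[T_{\rm lo}\mid\mathcal H]$. Equations (\ref{conc}) and (\ref{par2}) give
\begin{equation}
\Pr\big(|T_{\rm lo}-\bar T|>\eta\sqrt p\mid\mathcal H\big)\le2e^{-c\Lambda^{5/2}}.\label{low}
\end{equation}

\emph{High frequencies.}
Let $\theta$ and $\theta'$ have overlap $q$ and distance $d=d(\theta,\theta')>r$. Under $\gamma$, the characteristic function of $(\theta\cdot\xi,\theta'\cdot\xi)$ is
\[
e^{-(\omega^2+\omega'^2+2q\omega\omega')/2}\le e^{-d^2(\omega^2+\omega'^2)/4},
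\]
by Eq.~(\ref{dq}). Parseval's identity in two variables yields
\begin{align*}
\big|\E_\gamma[\chi_{\rm hi}(\theta\cdot\xi)\chi_{\rm hi}(\theta'\cdot\xi)]\big|
&\le\Big(\frac g\pi\int_{|\omega|>\Omega}e^{-d^2\omega^2/4}\,d\omega\Big)^2\\
&\le\frac{4g^2}{\pi d^2}\,e^{-d^2\Omega^2/2}\le g^4\le\frac{\eta^2}{2}.
\end{align*}
Suppose that $\theta_1,\dots,\theta_m$ are at mutual distances greater than $r$ and all satisfy $|T_{\rm hi}|>\eta\sqrt p$. The Gram matrix of the functions $\chi_{\rm hi}(\theta_i\cdot\xi)$ has norm at most $1+m\eta^2/2$. Thus
\[
m\eta^2p\le\sum_iT_{\rm hi}(\theta_i)^2\le p\,(1+m\eta^2/2),
\]
and $m\le2/\eta^2\le800g^{-2}$. The balls of radius $r$ around a maximal such family cover the set $\{|T_{\rm hi}|>\eta\sqrt p\}$. By Eq.~(\ref{ball}),
\begin{equation}
\Pr\big(b\in G,\ |T_{\rm hi}|>\eta\sqrt p\mid\mathcal H\big)\le800g^{A+1}.\label{high}
\end{equation}

\emph{The oracle.}
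Suppose that $|T_{\rm lo}-\bar T|$ and $|T_{\rm hi}|$ are both at most $\eta\sqrt p$. We have $|T_{\rm lo}|\le p/3$ by Eq.~(\ref{fourier}), and $\eta\sqrt p\le p/10$. Hence $p/2\le F\le p/Z\le0.52$, and the tolerance (\ref{tol}) is at least $\sqrt{p/(5U)}$. The number $(p-\bar T)/Z$ differs from $F$ by at most $2\eta\sqrt p/Z$, which is smaller. It is therefore a valid answer.

We have now assigned to every query a default answer that depends only on the query and on $\mathcal H$. The oracle gives the default answer when it is valid, and the true mean otherwise. Consider the run in which all answers are the default ones. Its queries and its output are functions of $\mathcal H$. Apply Eqs.~(\ref{low}) and (\ref{high}) to each query, and Eq.~(\ref{ball}) to the output. The conditional probability that $b\in G$ and that either some answer is invalid or the output is within $r$ of $\pm\theta$ is at most
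\[
g^{-A}\big(2e^{-c\Lambda^{5/2}}+800g^{A+1}\big)+g^{A+3}\le\delta
\]
for small $g$. With probability at least $1-7\delta$, the actual run therefore coincides with this one and has
\[
\epsilon\ge r/\pi\ge c\min\{L^{-\nu},\Lambda^{-s}\}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined the order of the optimal learning curve in Ohzeki's model for Gaussian inputs with a known power-law spectrum in high dimension. For $a<3$, no combination of labelled and unlabelled data produces a hard phase. The better of supervised learning and pre-training with one label is optimal up to a constant factor, and both are efficient. For $a>3$, the optimal error jumps at $\Uc$, but statistical query learners cannot follow it until $U$ reaches $\Usp(L)$, up to logarithmic factors. In this regime the labels have a computational role: they pay for the coarse scales, where unlabelled data are least informative.

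Some questions remain. We have not found the constants in the thresholds, and at $a=3$ a factor $\log^2(1/g)$ separates our algorithm from the optimal sample size. Theorem~\ref{T3} does not cover all polynomial-time algorithms. It would also be useful to know whether the critical exponent is unchanged when the covariance must be learned from the same unlabelled data.

\end{document}
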